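# Least-Squares Approximation with Restricted Range in the Uniform Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the problem

$$\underset{h\in T_n}{\text{minimize}}\ \int_{-\pi}^{\pi}(f-h)^2\quad\text{subject to } v(t)\le h(t)\le u(t)\text{ for all } t \text{ in } A. \tag{1.1}$$

Here $T_n$ is the space of real trigonometric polynomials of degree at most $n$, $A$ is a closed subset of the circle, and $f,v,u$ are continuous. We also allow $u\equiv+\infty$, and then say that there is *one barrier*. Positive approximation is the case of one barrier with $v=0$. We ask how far the solution $h_n$ can be from $f$ in norms other than the one being minimized.

Levasseur and Lewis [7] characterized the solutions of such problems by finitely many contact points and signed multipliers; see also Evans and Cantoni [4]. Taylor [8] studied best uniform approximation with restricted range, and Hu, Kopotun and Yu [6] estimated the degree of positive and one-sided approximation. Constrained least-squares approximations are computed in [1, 9].

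Without constraints $h_n$ is the Fourier sum. Its error is within a factor $O(\log n)$ of the best possible in the uniform norm, and within a constant factor in $L_p$ for $1<p<\infty$. With constraints, the $L_2$ estimate and Nikolskii's inequality give the factor $O(n^{1/2})$ in the uniform norm. We know of no better bound in the literature.

We prove that with one barrier the worst factor, relative to the best polynomial obeying the constraint, has **exact order $n^{1/6}$** in the uniform norm and in $L_1$. In $L_p$ it is bounded **if and only if $6/5<p<6$**. The lower bounds hold already for positive approximation of nonnegative functions, which are allowed to depend on $n$.

For a fixed continuous range $v<u$ containing $f$ on $A$, we deduce that $h_n\to f$ uniformly whenever $f\in\operatorname{Lip}\alpha$ with $\alpha>1/6$. For every $\alpha<1/6$ this can fail, with $A$ countable. If both barriers may vary with $n$, the worst uniform factor has order $n^{1/2}$.

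For even data, (1.1) is the problem of [7] on $[0,\pi]$ with weight $1$ and basis $1,\cos t,\dots,\cos nt$. All our examples are even. The results therefore hold also for algebraic polynomials with the Chebyshev weight, with norms and smoothness taken in the variable $t=\arccos x$.

## 2. The Stability Theorem

Points of the circle are written $t\in[-\pi,\pi]$ or $\zeta=e^{it}$. Norms and the inner product $\langle\cdot,\cdot\rangle$ refer to $dt/2\pi$, and a function $e$ is identified with the measure $e\,dt/2\pi$. We write $S_n$ for the Fourier sum, $P$ for the Poisson integral, and $E_n(f)$ for the uniform distance from $f$ to $T_n$. Throughout, $n\ge1$ and the following are assumed.

H$_1$: $A$ is closed, and $f$ is real and continuous on the circle.

H$_2$: $v$ is real and continuous on $A$. Either $u\equiv+\infty$, or $u$ is real and continuous on $A$ with $v<u$.

H$_3$: The set $K_n=\{h\in T_n: v\le h\le u \text{ on } A\}$ is not empty.

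Thus $h_n$ is the $L_2$ projection of $S_nf$ onto the closed convex set $K_n$. In particular it is a nonexpansive function of $S_nf$.

For $1\le p\le\infty$, let $\Lambda_n(p)$ be the least constant such that

$$\|f-h_n\|_p\le\Lambda_n(p)\inf_{q\in K_n}\|f-q\|_p$$

for all problems with one barrier. Let $\Lambda_n^+(p)$ be the least such constant when $A$ is the whole circle, $v=0$, and $f$ is even and nonnegative. Then $1\le\Lambda_n^+(p)\le\Lambda_n(p)$.

The upper bounds come from the signs of the multipliers. They force an analytic function built from the error to stay near the sector $|\arg z|\le\pi/6$. The lower bounds come from an example in which this function follows the sides of the sector.

The first lemma is the version of [7, Theorem 2] that we need, with the signs of the multipliers reversed.

**Lemma 1.** *Suppose some $\tau\in T_n$ satisfies $\tau\ge1$ where $h_n=v$ and $\tau\le-1$ where $h_n=u$. Then there is a finitely supported real measure $\sigma$ on $A$, positive only where $h_n=v$ and negative only where $h_n=u$, such that $S_n(h_n-f-\sigma)=0$. Conversely, any element of $K_n$ that admits such a measure is the solution.*

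*Proof.* Consider the functionals $\delta_t$ at lower contact points and $-\delta_t$ at upper contact points. They form a compact set, and each is at least $1$ at $\tau$. Hence the convex cone they generate is closed.

If $\langle h_n-f,\cdot\rangle$ lay outside this cone, some $\varphi\in T_n$ would make all these functionals nonnegative while $\langle h_n-f,\varphi\rangle<0$. Adding a small multiple of $\tau$ makes them positive. Then $h_n+\varepsilon\varphi$ is feasible and closer to $f$ for small $\varepsilon>0$, a contradiction.

Conversely, if $h\in K_n$ admits such a measure, then $\langle h-f,q-h\rangle=\int(q-h)\,d\sigma\ge0$ for all $q\in K_n$. ∎

With one barrier we can take $\tau=1$, and then $\sigma\ge0$. For even data, $\sigma$ can be taken even.

Fix $q\in K_n$ and put $g=h_n-q$, $e=f-q$. Then

$$g\in T_n,\qquad S_n(g-e-\sigma)=0,\qquad g\sigma\le0. \tag{2.1}$$

We study all triples satisfying (2.1) with $e$ real and continuous and $\sigma$ finitely supported. Pairing with $g$ shows that $\|g\|_2\le\|e\|_2$. In the next two lemmas we also assume that, for some $D\ge0$,

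$$P|\sigma|\le|P\sigma|+D\|e\|_2\quad\text{in the unit disc}. \tag{2.2}$$

If $\sigma\ge0$, this holds with $D=0$. Put $U=g-e-\sigma$ and, for $|z|<1$,

$$G(z)=\sum_{|k|\le n}\hat g(k)z^{n+k},\qquad B(z)=\sum_{k>n}\hat U(k)z^{k-n},$$
$$\Phi=GB,\qquad R=P(e^2)+D^2\|e\|_2^2 .$$

**Lemma 2.** *Assume (2.1) and (2.2). Then $\Phi(0)=0$ and $|G|^2\le4\operatorname{Re}\Phi+R$ in the disc. Where $|z|^n\le1/4$,*

$$\operatorname{Re}\Phi\ge\Big(\frac{\sqrt3}{2}-C|z|^n\Big)|\Phi|-C\sqrt{R|\Phi|}-CR, \tag{2.3}$$

*with an absolute constant $C$.*

*Proof.* Put $Q=P(g^2)$ and $\eta=|z|^n$. Since $\hat U(k)=0$ for $|k|\le n$, the measure $gU$ has mean zero. Its Fourier coefficients of positive index are the Taylor coefficients of $\Phi$. Using $g\sigma\le0$ we get

$$2\operatorname{Re}\Phi=P(gU)\ge Q-\sqrt{QR}. \tag{2.4}$$

Thus $Q\le4\operatorname{Re}\Phi+R$. Also $G=P(\zeta^ng)$, so $|G|^2\le Q$.

Now let $\eta\le1/4$. Expanding in Fourier series gives

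$$P(\bar\zeta^n\sigma)=\bar G-B-\bar z^{2n}\bar B-P(\bar\zeta^ne),\qquad P\sigma=Pg-Pe-2\operatorname{Re}(z^nB).$$

By (2.2), $|P(\bar\zeta^n\sigma)|\le|P\sigma|+\sqrt R$. Hence

$$|\bar G-B|\le|Pg|+3\sqrt R+3\eta|B|.$$

This implies $|B|\le8\sqrt Q+12\sqrt R$. Writing $\Delta=\eta Q+\sqrt{QR}+R$, we obtain

$$|\bar G-B|^2\le(Pg)^2+C\Delta .$$

With respect to the Poisson measure at $z$, the Gram matrix of $1,\zeta^n,\bar\zeta^n$ has norm at most $1+2\eta$. Therefore

$$(Pg)^2+2|G|^2\le(1+2\eta)Q .$$

Add the last two inequalities and use $|\bar G-B|^2=|G|^2+|B|^2-2\operatorname{Re}\Phi$ and (2.4). The result is

$$2\sqrt3\,|\Phi|\le3|G|^2+|B|^2\le4\operatorname{Re}\Phi+C\Delta .$$

Substituting $Q\le4|\Phi|+R$ in $\Delta$ gives (2.3). ∎

The proof of the next lemma uses two classical devices. One is the growth estimate for an analytic function with bounded argument. The other is integration against an analytic weight with values in a sector, as in Helson and Szegő [5].

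**Lemma 3.** *Assume (2.1) and (2.2). Then*

$$\|g\|_\infty\le C(1+D)\,n^{1/6}\|e\|_\infty,\qquad \|g\|_p\le C_p(1+D)\|e\|_p\quad(2\le p<6).$$

*Proof.* Write $G_r(\zeta)=G(r\zeta)$, and similarly for other functions. We have $|G|=|g|$ on the circle. The integral means of the polynomial $z^{2n}G(1/z)$ increase with the radius, so

$$\|g\|_p\le r^{-2n}\|G_r\|_p\qquad(0<r<1). \tag{2.5}$$

*Case 1: $p=\infty$.* For $n<8$ the $L_2$ estimate suffices, so let $n\ge8$. Normalize so that $(1+D)\|e\|_\infty\le1$. Then $R\le1$ and $\operatorname{Re}(1+\Phi)\ge3/4$.

Let $\Psi=(1+\Phi)^{1/2}$, so that $|\arg\Psi|<\pi/4$. By (2.3),

$$|\arg\Psi|\le\frac\pi{12}+C|z|^n+\frac C{|\Psi|}.$$

After enlarging $C$, this holds also where $|z|^n>1/4$. So $\Psi(z)$ lies within a bounded distance of the sector about the positive axis with half-angle $\min(\pi/4,\ \pi/12+C|z|^n)$. This sector is a convex cone containing $\{|\arg|\le\pi/12\}$. Hence it contains $\Psi(z)+c_0$ for a large absolute constant $c_0$. The function $F=\log(\Psi+c_0)$ therefore satisfies

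$$|\operatorname{Im}F(z)|\le\frac\pi{12}+C|z|^n .$$

The Schwarz–Pick lemma for a strip, applied in the disc of radius $\rho$, gives

$$|F'(z)|\le\frac2\pi\Big(\frac\pi{12}+C\rho^n\Big)\Big(\frac1{\rho-r}+\frac1{\rho+r}\Big),\qquad |z|=r<\rho<1.$$

For $\delta=1-r\in[4/n,1]$, take $x=(n\delta)^{-1/2}\le1/2$ and $\rho=1-x\delta$. Then $\rho^n\le e^{-1/x}\le x$, so

$$|F'(z)|\le\frac1{6\delta}+Cn^{-1/2}\delta^{-3/2}+C .$$

Integrating along a radius, we find $\operatorname{Re}F\le\frac16\log n+C$ on $|z|=1-4/n$. On this circle $|G|\le2|\Psi|\le Cn^{1/6}$, and (2.5) completes the estimate.

*Case 2: $2<p<6$.* The exponent $s$ conjugate to $p/2$ exceeds $3/2$. Choose $\theta$ with $1/s<\theta<2/3$, and then $\psi$ with $\pi/6<\psi<\pi/2-\theta\pi/2$. By (2.3) there are $\eta_0\in(0,1/4]$ and $M$, depending only on $p$, such that on the circle $r^n=\eta_0$,

$$|\Phi|>MR\quad\Longrightarrow\quad|\arg\Phi|\le\psi .$$

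Choose $\varphi\ge0$ with $\|\varphi\|_s=1$ and $\langle\varphi,|\Phi_r|\rangle=\|\Phi_r\|_{p/2}$. Let $W_0$ be analytic, with real part $P(\varphi^{1/\theta})$ and $W_0(0)>0$. Put $W=W_0^\theta$. Since $s\theta>1$, M. Riesz's theorem on conjugate functions [11] shows that $W\in H^s$ and $\|W\|_s\le C_p$.

On the unit circle, $|W|\ge\varphi$ and $|\arg W|\le\theta\pi/2$ almost everywhere. With $c=\cos(\psi+\theta\pi/2)>0$ it follows that

$$\operatorname{Re}(W\Phi_r)\ge c|W\Phi_r|-2M|W|R_r .$$

The left side has mean zero, because $\Phi(0)=0$. Hence

$$\|\Phi_r\|_{p/2}\le C_p\|R_r\|_{p/2}\le C_p(1+D^2)\|e\|_p^2 .$$

Now use $|G|^2\le4|\Phi|+R$ and (2.5), where $r^{-2n}=\eta_0^{-2}$. ∎

For a finite set $Z$, let $\Pi_Z$ be the $L_2$ projection onto the cone $\{h\in T_n:h\ge0\text{ on }Z\}$. Although the problem is nonlinear, these projections give a duality between $p$ and its conjugate exponent $p'$.

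**Lemma 4.** *Assume (2.1) with $\sigma\ge0$, and let $Z$ be the support of $\sigma$. For $1\le p\le\infty$,*

$$\|g\|_p\le\|e\|_p\,\sup\{\|\Pi_Zk\|_{p'}: k\text{ continuous},\ \|k\|_{p'}\le1\}.$$

*If $g$ is even, it suffices to take $k$ even.*

*Proof.* Let $g_1=\Pi_Zk$, with multiplier $\sigma_1\ge0$ on $Z$. On $Z$ we have $g_1\ge0\ge g$. So

$$\langle e,g_1\rangle=\langle g,g_1\rangle-\int g_1\,d\sigma\le\langle g,g_1\rangle=\langle g,k\rangle+\int g\,d\sigma_1\le\langle g,k\rangle .$$

Thus $-\langle g,k\rangle\le\|e\|_p\|g_1\|_{p'}$. Take the supremum over $k$. ∎

The same cones arise as tangent cones in positive approximation. The limit argument below is the standard one for projections [10].

**Lemma 5.** *If $Z=-Z$ has at most $n$ points and $e$ is even and continuous, then*

$$\|\Pi_Ze\|_p\le(1+\Lambda_n^+(p))\|e\|_p .$$

*Proof.* Multiplying $e$ by even cutoffs with values in $[0,1]$, and using the $L_2$ continuity of $\Pi_Z$, we may assume that $e$ vanishes near $Z$. Put $q(t)=\prod_{x\in Z}(1-\cos(t-x))$. For small $\varepsilon>0$ the function $f=q+\varepsilon e$ is even and nonnegative.

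Let $K_n$ be the set of nonnegative elements of $T_n$. The solution for $f$ is $q+\varepsilon g_\varepsilon$, where $g_\varepsilon$ is the projection of $e$ onto $(K_n-q)/\varepsilon$. Hence $\|e-g_\varepsilon\|_p\le\Lambda_n^+(p)\|e\|_p$.

The sets $(K_n-q)/\varepsilon$ increase as $\varepsilon\downarrow0$. They lie in the cone defining $\Pi_Z$, and their union contains every element of $T_n$ that is positive on $Z$. The union is therefore dense in the cone, and $g_\varepsilon\to\Pi_Ze$. ∎

We turn to the example. Put

$$N=n+\tfrac1{12},\qquad \omega(t)=|2\sin(t/2)|^{-1/6},\qquad \Gamma_n(t)=\omega(t)\big(1+2\cos(N|t|-\tfrac\pi{12})\big).$$

**Lemma 6.** *Let $0<\ell\le1$, and let $Y=-Y$ be a finite subset of $\{|t|>\ell\}$. For all large $n$ there are a set $Z=-Z\subset\{0<|t|\le\ell\}$ with at most $n$ points, a measure $\sigma_0\ge0$ on $Z$, and even polynomials $g_0\in T_n$, $e_0\in T_{3n+1}$ such that*

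(i) *$g_0=0$ on $Z$, $g_0=1$ on $Y\cup\{0\}$, and $e_0=0$ on $Z\cup Y\cup\{0\}$;*

(ii) *$\|e_0\|_\infty\le C$;*

(iii) *$\|g_0-\Gamma_n\|_2+\|S_n(g_0-e_0-\sigma_0)\|_2\le Cn^{-1/3}$.*

*Here $C$ depends only on $\ell$ and $Y$.*

*Proof.* Let $t_j=(2\pi j+3\pi/4)/N$ and $Z=\{\pm t_j:j\ge1,\ t_j\le\ell\}$. Then $\Gamma_n=0$ on $Z$. For large $n$, the points of $X=Z\cup Y\cup\{0\}$ are at least $2\pi/N$ apart.

*Step 1: interpolation on $X$.* The kernel

$$J(t)=\Big(\frac{\sin((n+1)t/2)}{(n+1)\sin(t/2)}\Big)^2\in T_n$$

has mean $1/(n+1)$ and is at most $\min\{1,\pi^2/((n+1)t)^2\}$. The symmetric matrix $(J(x-y))_{x,y\in X}$ has unit diagonal. Its off-diagonal row sums are at most $2\sum_{j\ge1}(2j)^{-2}=\pi^2/12<1$. So its inverse is bounded on $\ell_2$ and on $\ell_\infty$.

Also $\sum_xJ(t-x)\le C$. Hence any values $(\beta_x)$ on $X$ are interpolated by an element of $T_n$ whose squared $L_2$ norm is at most $Cn^{-1}\sum\beta_x^2$.

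Using $J(t)\cos(2n+1)t$ in place of $J$, we can also interpolate them by an element of $T_{3n+1}$ that is orthogonal to $T_n$ and bounded by $C\max|\beta_x|$. In both cases even values give even interpolants.

*Step 2: the polynomial $g_0$.* For $0<t<2\pi$ we have $(1-\zeta)^{-1/6}=\omega e^{i(\pi-t)/12}$. Therefore

$$\Gamma_n=|1-\zeta|^{-1/6}+2\operatorname{Re}\big(\zeta^n(1-\bar\zeta)^{-1/6}\big).$$

The Taylor coefficients $c_j$ of $(1-z)^{-1/6}$ and $d_j$ of $(1-z)^{-1/12}$ are positive and decreasing, of orders $j^{-5/6}$ and $j^{-11/12}$. For $k>n$,

$$\hat\Gamma_n(k)=\sum_{j\ge0}d_jd_{j+k}+c_{n+k},$$

which decreases in $k$ and is $O(k^{-5/6})$. For $|k|\le n$, the last term is replaced by $c_{n+k}+c_{n-k}$ and $k$ by $|k|$ in the sum. Parseval's identity, partial summation and the triangle inequality give, respectively,

$$\|\Gamma_n-S_n\Gamma_n\|_2\le Cn^{-1/3},\qquad |(\Gamma_n-S_n\Gamma_n)(t)|\le \frac{Cn^{-5/6}}{|t|},\qquad\|S_n\Gamma_n\|_\infty\le Cn^{1/6}.$$

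In particular $|S_n\Gamma_n(\pm t_j)|\le Cn^{1/6}/j$. So the differences between $S_n\Gamma_n$ and the values prescribed in (i) have sum of squares $O(n^{1/3})$. Correcting $S_n\Gamma_n$ by Step 1 gives $g_0$, with $\|g_0-\Gamma_n\|_2\le Cn^{-1/3}$.

*Step 3: the measure $\sigma_0$.* Take smooth even functions $\chi,\chi_1$ with values in $[0,1]$ as follows: $\chi=1$ for $|t|\le\ell/2$ and $\chi=0$ for $|t|\ge\ell$, while $\chi_1=0$ on $[-3,3]$ and $\chi_1=1$ outside $[-4,4]$. Put

$$a(t)=\omega(t)\chi(t)\chi_1(nt),\qquad \sigma_0=\frac1N\sum_{x\in Z}a(x)\delta_x .$$

Note that $a(t_0)=0$. Poisson's summation formula gives

$$\frac1N\sum_{j\ge1,\ t_j\le\ell}a(t_j)e^{ikt_j}=\frac1{2\pi}\sum_{m\in\mathbb Z}\int_0^\pi a(t)e^{ikt}e^{im(Nt-3\pi/4)}\,dt .$$

Since $\int|a''|\le Cn^{7/6}$, two integrations by parts bound each term with $|m|\ge2$ and $|k|\le n$ by $Cn^{-5/6}m^{-2}$. Moreover $\|a-\chi\omega\|_2\le Cn^{-1/3}$. With $H=\omega\,(1+2\cos(N|t|-3\pi/4))$, it follows that

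$$\|S_n(\sigma_0-\chi H)\|_2\le Cn^{-1/3}.$$

*Step 4: the polynomial $e_0$.* An elementary identity gives

$$\Gamma_n-\chi H=(1-\chi)H+2\sqrt3\,\omega\cos(N|t|+\tfrac\pi{12}).$$

The function

$$\operatorname{Re}\big(\zeta^{n+1}(1-\zeta)^{-1/6}\big)=\omega\cos\big((n+\tfrac{11}{12})|t|+\tfrac\pi{12}\big)$$

is orthogonal to $T_n$. It differs from $\omega\cos(N|t|+\pi/12)$ by at most $\omega|t|$, which is bounded. Hence $S_n(\Gamma_n-\chi H)=S_nb$ for an even function $b$ with $|b|\le C$.

The de la Vallée Poussin mean of $b$ lies in $T_{2n}$, is bounded by $3\|b\|_\infty$, and has Fourier sum $S_nb$. Subtract from it the interpolant of its values on $X$ that is orthogonal to $T_n$. The result is $e_0$, and (i)–(iii) follow. ∎

**Lemma 7.** *For each $C_0$ there is $c>0$ such that, for large $n$, every $g$ with $\|g-\Gamma_n\|_2\le C_0n^{-1/3}$ satisfies*

$$\|g\|_p\ge cn^{1/6-1/p}\quad(6<p\le\infty),\qquad \|g\|_6\ge c(\log n)^{1/6}.$$

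*Proof.* For $2\pi/N\le\delta\le1$ we have $\int_\delta^{2\delta}\Gamma_n^2\ge c\delta^{2/3}$. If $M$ is large in terms of $C_0$, the same holds for $g$, with a smaller constant, whenever $M/n\le\delta\le1$. By Hölder's inequality, the $L_p$ norm of $g$ on $[\delta,2\delta]$ is at least $c\delta^{1/p-1/6}$. Take $\delta=M/n$ if $p>6$. If $p=6$, sum the sixth powers over $\delta=2^jM/n$. ∎

These lemmas combine to give the main result.

**Theorem 1 (Stability).** *The constants for one barrier and for positive approximation have the following properties.*

(a) *For $p=1$ and $p=\infty$ there are absolute constants $c,C>0$ with*

$$cn^{1/6}\le\Lambda_n^+(p)\le\Lambda_n(p)\le Cn^{1/6}.$$

(b) *Each of the sequences $\Lambda_n^+(p)$ and $\Lambda_n(p)$ is bounded if and only if $6/5<p<6$.*

(c) *For every $1\le p\le\infty$, both sequences equal $n^{\gamma(p)+o(1)}$, where*

$$\gamma(p)=\max\Big\{0,\ \Big|\frac12-\frac1p\Big|-\frac13\Big\}.$$

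*Proof.* Let $M_n(p)$ be the supremum of $\|g\|_p/\|e\|_p$ over the triples (2.1) with $\sigma\ge0$. By Lemma 1, $\Lambda_n(p)\le1+M_n(p)$. Each pair $(\Pi_Zk,k)$ belongs to such a triple, so Lemma 4 gives $M_n(p)=M_n(p')$.

By Lemma 3, $M_n(\infty)\le Cn^{1/6}$, and $M_n(p)$ is bounded for $2\le p<6$. For $2\le s<6\le p$, Nikolskii's inequality $\|g\|_p\le Cn^{1/s-1/p}\|g\|_s$ [3] gives $M_n(p)\le C_sn^{1/s-1/p}$. Taking $s$ close to $6$, we obtain all the upper bounds.

For the lower bounds, apply Lemma 6 with $\ell=1$ and $Y=\varnothing$. The converse part of Lemma 1 shows that $g_0=\Pi_Z(g_0-S_n\sigma_0)$. By (iii) and nonexpansiveness, $g=\Pi_Ze_0$ satisfies $\|g-\Gamma_n\|_2\le Cn^{-1/3}$. Lemma 5 and (ii) give

$$1+\Lambda_n^+(p)\ge c\|g\|_p .$$

The multiplier of $g$ can be taken even, and its support lies in $Z$. Lemma 4, followed by Lemma 5 for that support, gives also

$$1+\Lambda_n^+(p')\ge c\|g\|_p .$$

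Lemma 7 now yields the lower bounds for $p\ge6$ and for the conjugate exponents. ∎

**Corollary 1.** *With one barrier and $f\ge v$ on $A$,*

$$\|f-h_n\|_\infty\le Cn^{1/6}E_n(f),$$

*where $C$ is absolute. The order $n^{1/6}$ cannot be lowered, even for positive approximation.*

*Proof.* Adding $E_n(f)$ to the best uniform approximation of $f$ gives an element of $K_n$. So the uniform distance from $f$ to $K_n$ lies between $E_n(f)$ and $2E_n(f)$. Apply Theorem 1(a). ∎

Since $C$ does not depend on $A$, the bound also covers every discretization of the constraint.

## 3. The Convergence Theorem

With two barriers the multipliers take both signs. For a fixed range, however, the two kinds of contact point stay apart, and (2.2) can be verified.

**Theorem 2 (Convergence).**

(a) *Let $A,f,v,u$ satisfy* H$_1$ *and* H$_2$*, with $v\le f\le u$ on $A$. Suppose $E_n(f)=o(n^{-1/6})$. Then, for all large $n$,* H$_3$ *holds and*

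$$\|f-h_n\|_\infty\le Cn^{1/6}E_n(f),$$

*where $C$ is independent of $n$. In particular, $h_n\to f$ uniformly if $f\in\operatorname{Lip}\alpha$ with $\alpha>1/6$.*

(b) *For each $0<\alpha<1/6$ there are an even $f\in\operatorname{Lip}\alpha$ and a countable closed set $A=-A$ such that $\sup_n\|h_n\|_\infty=\infty$ when $v=f$ and either $u=f+1$ or $u\equiv+\infty$.*

*Proof.* (a) By Corollary 1 we may assume that $u$ is finite and $A$ is not empty. Put $b=\min_A(u-v)>0$ and

$$X_v=\{t\in A:f-v\le b/3\},\qquad X_u=\{t\in A:u-f\le b/3\}.$$

These are disjoint compact sets. Choose $d>0$ not exceeding their distance in the plane. Choose also a trigonometric polynomial $\tau$ with $\tau\ge1$ on $X_v$ and $\tau\le-1$ on $X_u$.

Let $n\ge\deg\tau$, and let $q$ be the best uniform approximation of $f$ plus $E_n(f)\tau$. Then $e=f-q$ satisfies $\|e\|_\infty\le(1+\|\tau\|_\infty)E_n(f)$, which is at most $b/3$ for large $n$. On $X_v$ we have $q\ge f\ge v$, and on the rest of $A$ we have $q\ge f-b/3>v$. Likewise $q\le u$ on $A$. Thus $q\in K_n$.

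For $0\le\lambda\le1$ let $h^\lambda$ be the solution for the function $q+\lambda e$, with the same barriers. It depends continuously on $\lambda$, with $h^0=q$ and $h^1=h_n$.

Suppose that $\|h^\lambda-f\|_\infty\le b/3$. Then the lower contact points lie in $X_v$ and the upper ones in $X_u$. Lemma 1 gives a multiplier $\sigma=\sigma_+-\sigma_-$, whose total variation is at most

$$\int\tau\,d\sigma=\langle h^\lambda-q-\lambda e,\tau\rangle\le\|\lambda e\|_2\|\tau\|_2 .$$

Each $z$ in the disc is at distance at least $d/2$ from one of $X_v,X_u$. On that set the Poisson kernel at $z$ is at most $4/d^2$. Hence

$$P|\sigma|-|P\sigma|=2\min(P\sigma_+,P\sigma_-)\le8d^{-2}\|\tau\|_2\|\lambda e\|_2 .$$

This is (2.2), with $D$ independent of $n$ and $\lambda$. By Lemma 3,

$$\|h^\lambda-f\|_\infty\le C_1n^{1/6}E_n(f), \tag{3.1}$$

where $C_1$ is independent of $n$ and $\lambda$.

For large $n$ the right side of (3.1) is at most $b/4$. The continuous function $\lambda\mapsto\|h^\lambda-f\|_\infty$ then starts in $[0,b/3]$ and takes no value in $(b/4,b/3]$. So (3.1) holds at $\lambda=1$. The last assertion follows from Jackson's estimate $E_n(f)=O(n^{-\alpha})$.

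(b) Fix $\alpha<\beta<1/6$ and put $n_0=1$. We apply Lemma 6 repeatedly, obtaining $Z_k,\sigma_k,g_k,e_k$ for a degree $n_k$.

At stage $k$ take $Y_k=Z_1\cup\dots\cup Z_{k-1}$. Choose $\ell_k\le1/k$ so small that $Y_k\subset\{|t|>\ell_k\}$ and, if $k>1$,

$$\tfrac12\le g_{k-1}-e_{k-1}\le2\qquad\text{for }|t|\le\ell_k .$$

This is possible by (i). The constant $C_k$ of Lemma 6 is now fixed. By Bernstein's inequality, the $\operatorname{Lip}\alpha$ norm of $e_k$, including its uniform norm, is $O(C_kn_k^\alpha)$. So we can take $n_k$ so large that

$$n_k>3n_{k-1}+1,\qquad n_k^\beta\ge3,\qquad n_k^{-\beta}\|e_k\|_{\operatorname{Lip}\alpha}\le2^{-k-1}/n_{k-1}.$$

One further largeness condition, depending only on $k$ and $C_k$, is imposed at the end of the proof. Put

$$f=\sum_kn_k^{-\beta}e_k,\qquad A=\{0\}\cup\bigcup_kZ_k .$$

Then $f\in\operatorname{Lip}\alpha$ and $A$ is closed. Since $|f|\le1/2$, the constant $1/2$ is feasible in every degree.

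Fix $k$ and write $n=n_k$. Split $f=q+n^{-\beta}e_k+r$, where $q\in T_n$ is the sum of the earlier terms and $r$ is the sum of the later ones. Then $\|r\|_\infty\le1/(2n)$, and $r=0$ on $Z_k\cup Y_k\cup\{0\}$.

Let $h=q+n^{-\beta}g_k$. The difference $h-f=n^{-\beta}(g_k-e_k)-r$ vanishes on $Z_k$ and equals $n^{-\beta}$ on $Y_k\cup\{0\}$. On the later sets $Z_j$ it lies in $[0,3n^{-\beta}]$. Thus $h\in K_n$ for either choice of $u$.

By Lemma 1, $h$ is the solution for the function $h-n^{-\beta}S_n\sigma_k$, with the same barriers. By (iii), this function is within $(C_k+1)n^{-\beta-1/3}$ of $S_nf$ in $L_2$. Nonexpansiveness and (iii) give

$$\|n^\beta(h_n-q)-\Gamma_n\|_2\le(2C_k+1)n^{-1/3}.$$

By Lemma 7, $\|h_n\|_\infty\ge c_kn^{1/6-\beta}-1/2$ for large $n$, where $c_k>0$ depends only on $C_k$. Choosing $n_k$ large enough makes this exceed $k$. ∎

By [7, Corollary 2], $h_n$ also solves a least-squares problem with interpolatory constraints. Our last result shows that this fact alone cannot improve the factor $n^{1/2}$, so the control of signs in (2.2) is essential. The example was suggested by the $n^{1/2}$ growth in Steklov's problem on orthogonal polynomials [2].

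**Theorem 3.** *The supremum of*

$$\|f-h_n\|_\infty\Big/\inf_{q\in K_n}\|f-q\|_\infty$$

*over all problems satisfying* H$_1$–H$_3$*, with $v\le f\le u$ on $A$ and $f\notin K_n$, lies between $\sqrt n/8-1$ and $1+\sqrt{2n+1}$.*

*Proof.* For $q\in K_n$ we have $\|h_n-q\|_\infty\le\sqrt{2n+1}\,\|f-q\|_2$, which gives the upper bound.

For the lower bound let

$$T(t)=\cos nt+n^{-1/2}\sin nt\,\cot(t/2).$$

Since $\sin nt\cot(t/2)=1+2\sum_{0<k<n}\cos kt+\cos nt$, we have

$$T\in T_n,\qquad T(0)=1+2\sqrt n,\qquad\|T\|_2^2\le4,\qquad\langle\cos nt,T\rangle\ge\tfrac12 .$$

Also $T(k\pi/n)=(-1)^k$ for $0<k<2n$. So $T$ has a set $Z$ of $2n$ distinct zeros, and it spans the elements of $T_n$ that vanish on $Z$.

Multiply $\cos nt$ by an even cutoff to obtain a continuous $f$ with $|f|\le1$, $f=0$ on $Z$ and $\langle f,T\rangle\ge1/4$. Put $h=\langle f,T\rangle T/\|T\|_2^2$. Then $h(0)\ge\sqrt n/8$. Since $h-f$ is orthogonal to $T$, we have $S_n(h-f-\sigma)=0$ for an even real measure $\sigma$ on $Z$.

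Choose even continuous functions $\varphi_+,\varphi_-\ge0$ that vanish exactly at the positive and at the negative atoms of $\sigma$, respectively. On the whole circle set

$$v=\min(0,f,h)-\varphi_+,\qquad u=\max(0,f,h)+\varphi_- .$$

Then $v<u$, $v\le f\le u$ and $0\in K_n$. Lemma 1 shows that $h_n=h$, and the lower bound follows. ∎

We have not settled the case $\alpha=1/6$ of Theorem 2. For $1<p\le6/5$ and $6\le p<\infty$, Theorem 1 determines the exponent of growth but not the exact order.
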